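\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bm}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A Convexity Proof of the Oracle Property for Homogeneity Pursuit in Nonparametric Panel Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent groups in panel data can be recovered by adding a concave pairwise fusion penalty to a spline quantile regression. The oracle property of this method, due to Zhang, Wang, Lian and Li, states that the estimator based on the true groups is a local minimizer of the penalized objective with probability approaching one. Its proof rests on an asymptotic representation of that estimator and on several uniform empirical process bounds. This article gives a short proof that needs neither. One application of Bernstein's inequality determines each individual's loss, up to constant factors, at finitely many points, and the rest is convexity. The argument works under weaker conditions. With one more restriction on the tuning parameter, it also shows that the oracle estimator is a global minimizer.
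\end{abstract}

\section{Introduction}

The individuals in a panel often fall into a few unobserved groups, each with its own relationship between response and covariates. Recovering the groups allows data to be pooled within them. Methods for this task include K-means clustering \citep{bm15}, the classifier-Lasso \citep{ssp16} and concave pairwise fusion \citep{mh17}. For quantile models, \citet{zwz19} combined concave fusion with median regression, and \citet{gv19} grouped the fixed effects of a linear model by a convex penalty.

\citet{zwll21} allowed the conditional quantile in each group to be an unknown smooth function, with individual effects and serially dependent data. Their main result, Theorem 2 of that paper, is the oracle property of a fusion estimator with the SCAD penalty of \citet{fl01}. Their proof, the only one we know of, has two stages. The first derives convergence rates for the oracle estimator in the manner of \citet{kgm12}. It takes seven lemmas, including a uniform expansion of the loss, eigenvalue bounds for the sample design matrices, a maximal inequality for a VC class, and asymptotic representations of the spline coefficients and individual effects. The second stage compares the oracle estimator with nearby points, as in \citet{mh17}, and needs an eighth lemma to control the discontinuous quantile score uniformly.

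This article makes two contributions. The first is a proof of the oracle property that uses only \emph{values} of the loss. Suppose that a convex function vanishes at the origin and is of order $\epsilon^2$ on coarse nets of the spheres of radii $\epsilon$ and $4\epsilon$. Then it is positive outside the ball of radius $\epsilon$ and $O(\epsilon)$-Lipschitz inside it. For the individual losses, positivity traps the oracle estimator in the ball, and the Lipschitz bound shows that splitting a group saves less in loss than it costs in penalty. The individual effects are minimized out, so they need no separate analysis. The second contribution is that the same two facts give global optimality.

The tools are classical. Passing from pointwise to uniform control by convexity is the idea of \citet[Section 10]{r70}, \citet{p91} and \citet{hp93}, and Lemma \ref{lem:convex} below is a quantitative variant in which constant-factor bounds suffice. That a norm penalty is exact once it exceeds a Lipschitz constant is the principle of \citet[Proposition 2.4.3]{c83}; see \citet{cs19} for a related argument in convex clustering. The separate treatment of pairs within and between groups comes from \citet{mh17} and \citet{zwll21}. What is new here is that these tools, applied to one individual at a time, make the asymptotic analysis of the oracle estimator unnecessary.

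Section \ref{sec:model} describes the model and estimators, Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. All proofs are in Section \ref{sec:proofs}.

\section{Model Settings and Methodology}\label{sec:model}

\subsection{Panel quantile regression with latent groups}

The setting is that of \citet{zwll21}. The quantile level $\tau\in(0,1)$ is fixed and is mostly dropped from the notation. For $1\le i\le n$ and $1\le t\le T$, we observe $x_{it}\in[0,1]$ and
\[
y_{it}=\mu_{0i}+m_i(x_{it})+e_{it},\qquad \PP(e_{it}\le0\mid x_{it})=\tau,\qquad \int_0^1m_i(x)\,dx=0.
\]
For an unknown partition $G_1,\dots,G_K$ of $\{1,\dots,n\}$, we have $m_i=m_{(k)}$ whenever $i\in G_k$.

\subsection{Spline estimation with a fused penalty}

Let $\bm B(x)\in\R^H$ be the B-spline basis of fixed order $q$, with knots that are equally spaced or, more generally, have bounded mesh ratio. Let the rows of $\widetilde{\bm O}\in\R^{(H-1)\times H}$ be orthonormal and orthogonal to $\int_0^1\bm B(x)\,dx$. Put $\bm\Pi(x)=\sqrt H\,\widetilde{\bm O}\bm B(x)$ and $\widetilde{\bm\Pi}(x)=(1,\bm\Pi(x)^\top)^\top$. The functions $\bm\Pi(\cdot)^\top\bm\theta$ are exactly the splines with integral zero.

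Write $\rho_\tau(z)=z(\tau-I\{z\le0\})$, and let $\|\cdot\|$ be the Euclidean norm. The penalized objective is
\begin{equation}\label{eq:obj}
\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\rho_\tau\big(y_{it}-\mu_i-\bm\Pi(x_{it})^\top\bm\theta_i\big)+\binom n2^{-1}\sum_{i<j}p_\lambda(\|\bm\theta_i-\bm\theta_j\|).
\end{equation}
The SCAD penalty $p_\lambda$, with fixed parameter $a>2$, is continuous and nondecreasing. It satisfies $p_\lambda(z)=\lambda z$ for $0\le z\le\lambda$ and $p_\lambda(z)=(a+1)\lambda^2/2$ for $z\ge a\lambda$.

An \emph{oracle estimator} is any minimizer of the first term of \eqref{eq:obj} subject to $\bm\theta_i$ being constant on each $G_k$. Its value on $G_k$ is denoted by $\widehat{\bm\theta}{}^{\rm o}_{(k)}$. This is a feasible linear program bounded below, so a solution exists. Uniqueness is not assumed.

\section{Asymptotic Theory}\label{sec:theory}

Limits are taken as $T\to\infty$. As in the original proof, the constants in the following assumptions do not depend on $i$, $n$ or $T$.
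\begin{enumerate}
\item[(A1)] For each $i$, the process $\{(x_{it},e_{it})\}_t$ is strictly stationary, with strong mixing coefficients $\alpha(l)\le Cr^l$ for some $r\in(0,1)$.
\item[(A2)] Each $x_{it}$ has a density on $[0,1]$ lying between two positive constants.
\item[(A3)] For some $\delta>0$, the conditional density of $e_{it}$ given $x_{it}=x$ satisfies $0<\underline f\le f_i(z|x)\le\overline f<\infty$ for $|z|\le\delta$ and $x\in[0,1]$.
\item[(A4)] The functions $m_{(k)}$ are H\"older of order $d$, where $2\le d\le q$.
\item[(A5)] For some $c_0>0$, every group has $|G_k|\ge c_0n$.
\item[(A6)] $H\to\infty$, while $n\ge2$ may be bounded or unbounded.
\end{enumerate}
These follow from Assumptions (A1)--(A6) of \citet{zwll21}, where $q\ge d$ is implicit in the spline approximation bound. Their conditions of independence across individuals and of a bounded derivative of $f_i$ are not needed.

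With $f_{(k)}=|G_k|^{-1}\sum_{i\in G_k}f_i$, define the population coefficients and their separation by
\[
\bm\theta_{0(k)}=\argmin_{\bm\theta}\E\big\{f_{(k)}(0|x_{it})[m_{(k)}(x_{it})-\bm\Pi(x_{it})^\top\bm\theta]^2\big\},\qquad
\Delta=\min_{k\ne k'}\|\bm\theta_{0(k)}-\bm\theta_{0(k')}\|.
\]
The expectation may use the covariate law of any member of $G_k$, or their average.

\begin{theorem}[Oracle property]\label{thm:local}
Assume \textup{(A1)--(A6)} and
\begin{equation}\label{eq:growth}
H(H+\log n)(\log T)^4/T\to0.
\end{equation}
Let $\lambda$ satisfy
\[
\textup{(a)}\quad\lambda^{-1}\Big[\sqrt{(H+\log n)\log(H)/T}+H^{-d}\Big]\to0,\qquad\textup{(b)}\quad\Delta/\lambda\to\infty.
\]
Then, with probability approaching one, every oracle estimator is a local minimizer of \eqref{eq:obj} and its $K$ coefficient vectors are distinct. Thus there is a local minimizer whose distinct coefficient vectors $\widehat{\bm\theta}_{(k)}(\lambda)$ and induced groups $\widehat G_k(\lambda)$, suitably labelled, satisfy
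\begin{itemize}
\item[(i)] $\PP\big(\widehat{\bm\theta}_{(k)}(\lambda)=\widehat{\bm\theta}{}^{\rm o}_{(k)}\text{ for }1\le k\le K\big)\to1$, and
\item[(ii)] $\PP\big(\widehat G_k(\lambda)=G_k\text{ for }1\le k\le K\big)\to1$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{thm:local} contains Theorem 2 of \citet{zwll21}. That result assumes $H^3\log(T)/T\to0$, $H^2(\log n)^2/T\to0$, $Hn^2(\log n)^3/T\to0$, condition \textup{(b)}, and
\begin{equation}\label{eq:old}
\lambda^{-1}\Big[H/\sqrt{nT}+H^{1/2-d}+\sqrt{(H/T)\log(T)\log(nH\log T)}\Big]\to0.
\end{equation}
The first two conditions eventually give $H(H+\log n)\le2T^{2/3}$, and hence \eqref{eq:growth}. For $3\le H\le T$ we have $(H+\log n)\log H\le H\log(nH)\log T$, so \eqref{eq:old} implies \textup{(a)}. The third condition, which forces $n=o(\sqrt T)$, is not used.
\end{remark}

Remark 4 of \citet{zwll21} points out that their theorem does not give global optimality. Under one further condition, the present argument does.

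\begin{theorem}[Global optimality]\label{thm:global}
In addition to the conditions of Theorem \ref{thm:local}, let $\sqrt H\lambda^2/\Delta\to0$. Then, with probability approaching one, the global minimizers of \eqref{eq:obj} are exactly the oracle estimators.
\end{theorem}

The extra condition follows from (b) when $\lambda=O(H^{-1/2})$. Moreover, if $\lambda$ satisfies (a) and (b), then so does $\min(\lambda,H^{-1/2})$. A global oracle result for least squares, with a different concave fusion penalty, was obtained by \citet{sst21}.

\section{Conclusions and Discussions}\label{sec:conc}

The oracle property follows from the order of magnitude of each individual's loss at a single scale. Since no probabilistic estimate pools individuals, the panel may have arbitrary cross-sectional dependence, and $n$ may be far larger than $T$.

The pooled convergence rate and limit distribution of the oracle estimator, and the choice of $\lambda$ by an information criterion, are the subjects of Theorems 1 and 3 of \citet{zwll21}. Those are separate statements, which this article neither uses nor reproves. Theorem \ref{thm:global} also leaves open whether a given algorithm reaches the global minimum.

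\section{Technical proofs}\label{sec:proofs}

Section \ref{sec:pf1} proves Theorem \ref{thm:local} and then the lemmas it uses. Section \ref{sec:pf2} proves Theorem \ref{thm:global}. Throughout, $T$ is sufficiently large.

\subsection{Proofs of Theorem \ref{thm:local} and auxiliary lemmas}\label{sec:pf1}

For $i\in G_k$, use the centered parameter $\bm v_i=(u_i,\bm w_i)=(\mu_i-\mu_{0i},\bm\theta_i-\bm\theta_{0(k)})\in\R^H$, and let $R_k=\bm\Pi^\top\bm\theta_{0(k)}-m_{(k)}$. The centered loss of individual $i$ and its profile are
\begin{align*}
D_i(\bm v)&=\frac1T\sum_{t=1}^T\Big[\rho_\tau\big(e_{it}-R_k(x_{it})-\widetilde{\bm\Pi}(x_{it})^\top\bm v\big)-\rho_\tau\big(e_{it}-R_k(x_{it})\big)\Big],\\
\phi_i(\bm w)&=\min_{u\in\R}D_i(u,\bm w).
\end{align*}
Each $D_i$ is convex, with $D_i(\bm0)=0$. Up to a term free of the parameters, $n$ times the objective \eqref{eq:obj} equals
\[
Q=\sum_{i=1}^nD_i(\bm v_i)+\frac2{n-1}\sum_{i<j}p_\lambda(\|\bm\theta_i-\bm\theta_j\|).
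\]
Write $N=H+\log n$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:local}}]
\emph{Step 1. The shape of the individual losses.}
Take the constants $c_1,c_2$ of Lemma \ref{lem:point}, and set
\[
\epsilon=\kappa\min(\lambda,H^{-1/2}),\qquad\kappa=\min\{1/2,\ \delta/16,\ c_0/(64c_2)\}.
\]
By (a) and \eqref{eq:growth},
\begin{equation}\label{eq:eps}
\sqrt H\epsilon\le\delta/16,\qquad H^{-d}=o(\epsilon),\qquad N\log H=o(T\epsilon^2).
\end{equation}
Let $\mathcal V$ be the set of $e^{O(H)}$ points given by Lemma \ref{lem:convex}. Let $\mathcal E$ be the event that $c_1\|\bm v\|^2\le D_i(\bm v)\le c_2\|\bm v\|^2$ for all $i$ and all $\bm v\in\mathcal V$. There are $e^{O(N)}$ such pairs $(i,\bm v)$, so $\PP(\mathcal E)\to1$ by Lemma \ref{lem:point} and a union bound. The rest of the proof is deterministic and takes place on $\mathcal E$. Since $32c_2\epsilon\le c_0\lambda/2$, Lemma \ref{lem:convex} gives, for every $i$,
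\begin{align}
&D_i(\bm v)\ge c_1\epsilon\|\bm v\|/2\quad\text{for }\|\bm v\|\ge\epsilon,\label{eq:out}\\
&\phi_i\text{ is }(c_0\lambda/2)\text{-Lipschitz on }\{\|\bm w\|\le\epsilon\}.\label{eq:in}
\end{align}

\emph{Step 2. The location of the oracle estimator.}
For any oracle estimator, the vector $\widehat{\bm w}_{(k)}=\widehat{\bm\theta}{}^{\rm o}_{(k)}-\bm\theta_{0(k)}$ minimizes $\sum_{i\in G_k}\phi_i(\bm w)$. This sum is at most zero at $\bm w=\bm0$, and by \eqref{eq:out} it is positive for $\|\bm w\|\ge\epsilon$. Hence $\|\widehat{\bm w}_{(k)}\|<\epsilon$, and the oracle estimator is an interior point of
\[
\mathcal U=\{(\bm v_1,\dots,\bm v_n):\|\bm w_i\|\le\epsilon\text{ for all }i\}.
\]
On $\mathcal U$, coefficient vectors from different groups are at distance at least $\Delta-2\epsilon>a\lambda$, by (b). They are therefore distinct, and their penalty is constant. Vectors from the same group are at distance at most $2\epsilon\le\lambda$, so their penalty is $\lambda\|\bm w_i-\bm w_j\|$.

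\emph{Step 3. The cost of splitting a group.}
Take a point of $\mathcal U$, and let $S_k$ be the sum of $\|\bm w_i-\bm w_j\|$ over pairs $i<j$ in $G_k$. For each $j\in G_k$, the minimality of $\widehat{\bm w}_{(k)}$ and \eqref{eq:in} give
\[
\sum_{i\in G_k}\phi_i(\widehat{\bm w}_{(k)})\le\sum_{i\in G_k}\phi_i(\bm w_j)\le\sum_{i\in G_k}\phi_i(\bm w_i)+\frac{c_0\lambda}2\sum_{i\in G_k}\|\bm w_i-\bm w_j\|.
\]
Average over $j\in G_k$, and use $\phi_i(\bm w_i)\le D_i(\bm v_i)$ and $|G_k|\ge c_0n$, to get
\[
\sum_{i\in G_k}\phi_i(\widehat{\bm w}_{(k)})\le\sum_{i\in G_k}D_i(\bm v_i)+\frac\lambda nS_k.
\]
The left side is the oracle's loss on $G_k$. If $Q^{\rm o}$ is the value of $Q$ at the oracle estimator, then throughout $\mathcal U$,
\begin{equation}\label{eq:exact}
Q-Q^{\rm o}\ge\Big(\frac{2\lambda}{n-1}-\frac\lambda n\Big)\sum_{k=1}^KS_k\ge\frac\lambda n\sum_{k=1}^KS_k\ge0.
\end{equation}
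So on $\mathcal E$ every oracle estimator is a local minimizer with $K$ distinct coefficient vectors. Choosing it as the local minimizer gives (i) and (ii).
\end{proof}

Three lemmas remain. The first quotes two standard scalar inequalities, display (1.2) and Theorem 2 of \citet{mpr09}. Their hypothesis $\alpha(l)\le e^{-2\gamma l}$ holds for some $\gamma=\gamma(C,r)>0$, because $\alpha(l)\le\min(1/4,Cr^l)$.

\begin{lemma}\label{lem:bern}
Let $\{X_t\}$ be stationary and centered, with $|X_t|\le M$ and $\alpha(l)\le Cr^l$. Then $|\mathrm{Cov}(X_1,X_{1+l})|\le4M^2\alpha(l)$. Further, with $V=\mathrm{Var}(X_1)+2\sum_{l\ge1}|\mathrm{Cov}(X_1,X_{1+l})|$, there is $c=c(C,r)>0$ such that, for $T\ge2$ and $z>0$,
\[
\PP\Big(\Big|\sum_{t=1}^TX_t\Big|\ge z\Big)\le2\exp\Big(-\frac{cz^2}{TV+M^2+zM(\log T)^2}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:point}
Under \textup{(A1)--(A6)} and \eqref{eq:growth}, there are constants $0<c_1\le c_2$ with the following property. For every sequence $\epsilon$ satisfying \eqref{eq:eps}, there is $\omega_T\to\infty$ such that
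\[
\PP\big(c_1\|\bm v\|^2\le D_i(\bm v)\le c_2\|\bm v\|^2\big)\ge1-2e^{-\omega_TN}
\]
for each $i$ and each nonrandom $\bm v$ with $\epsilon\le\|\bm v\|\le4\epsilon$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:point}}]
We use three standard facts about B-splines \citep{db78,dl93}. They are nonnegative and sum to one; $\int_0^1(\bm B^\top\bm\beta)^2\asymp\|\bm\beta\|^2/H$; and a H\"older function of order $d\le q$ is uniformly within $O(H^{-d})$ of a spline. As $\int_0^1\bm\Pi=\bm0$, the first two give
\begin{equation}\label{eq:basis}
\|\widetilde{\bm\Pi}(x)\|\le2\sqrt H,\qquad\int_0^1(\widetilde{\bm\Pi}^\top\bm v)^2\asymp\|\bm v\|^2.
\end{equation}
Centering the spline in the third gives a function $\bm\Pi^\top\bm\theta^*$ uniformly within $O(H^{-d})$ of $m_{(k)}$. Now $\bm\theta_{0(k)}$ minimizes an $L^2$ distance whose weight lies between two positive constants, so $\|R_k\|_{L^2}=O(H^{-d})$. By \eqref{eq:basis}, $\|\bm\theta_{0(k)}-\bm\theta^*\|=O(H^{-d})$, and therefore $\sup|R_k|=O(H^{1/2-d})\to0$.

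Fix $i\in G_k$ and $\bm v$, and write $s=\widetilde{\bm\Pi}(x_{it})^\top\bm v$ and $R=R_k(x_{it})$. By (A2), \eqref{eq:eps} and the bounds above,
\[
|s|\le8\sqrt H\epsilon\le\delta/2,\qquad|R|\le\delta/2,\qquad\E s^2\asymp\|\bm v\|^2,\qquad\E R^2=o(\epsilon^2).
\]
By (A3), for $|z|\le\delta$,
\[
\E[\rho_\tau(e_{it}-z)-\rho_\tau(e_{it})\mid x_{it}]=\int_0^z\{\PP(e_{it}\le y\mid x_{it})-\tau\}\,dy\in[\underline fz^2/2,\ \overline fz^2/2].
\]
Taking $z=R+s$ and $z=R$ yields $\underline f\,\E(R+s)^2-\overline f\,\E R^2\le2\E D_i(\bm v)\le\overline f\,\E(R+s)^2$. Hence, for large $T$,
\begin{equation}\label{eq:mean}
2c_1\|\bm v\|^2\le\E D_i(\bm v)\le(c_2-c_1)\|\bm v\|^2,
\end{equation}
where $c_1,c_2>0$ depend only on the constants in (A2), (A3) and \eqref{eq:basis}.

Let $X_t$ be the $t$-th summand of $TD_i(\bm v)$ minus its mean. The summand is at most $|s|$ in absolute value, so $\E X_t^2=O(\epsilon^2)$ and $|X_t|\le M=16\sqrt H\epsilon$. The Cauchy--Schwarz inequality and Lemma \ref{lem:bern} bound the covariance at lag $l$ by a constant times $\epsilon^2\min(1,Hr^l)$. Thus $V=O(\epsilon^2\log H)$. Lemma \ref{lem:bern} with $z=c_1T\epsilon^2$, together with $H\le T$, gives
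\[
\PP\big(|D_i(\bm v)-\E D_i(\bm v)|\ge c_1\epsilon^2\big)\le2e^{-\omega_TN},\qquad
\omega_T=\frac{c'T\epsilon^2}{N\{\log H+\sqrt H\epsilon(\log T)^2\}},
\]
for a constant $c'>0$. By \eqref{eq:eps} and \eqref{eq:growth},
\[
\frac{c'}{\omega_T}=\frac{N\log H}{T\epsilon^2}+\Big(\frac N{T\epsilon^2}\cdot\frac{HN(\log T)^4}T\Big)^{1/2}\to0.
\]
The claim follows from \eqref{eq:mean}, since $\epsilon\le\|\bm v\|$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $0<c_1\le c_2$, $\epsilon>0$ and $\eta=c_1/(64c_2)$. There is a set $\mathcal V\subset\R^H$ of at most $2(3/\eta)^H$ points, each of norm $\epsilon$ or $4\epsilon$, with the following property. If $D:\R^H\to\R$ is convex, $D(\bm0)=0$, and $c_1\|\bm v\|^2\le D(\bm v)\le c_2\|\bm v\|^2$ on $\mathcal V$, then
\begin{itemize}
\item[(i)] $D(\bm v)\ge c_1\epsilon\|\bm v\|/2$ whenever $\|\bm v\|\ge\epsilon$;
\item[(ii)] $\phi(\bm w)=\min_uD(u,\bm w)$ is convex, and is $32c_2\epsilon$-Lipschitz on $\{\|\bm w\|\le\epsilon\}$.
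\end{itemize}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:convex}}]
Let $\mathbb B_\sigma$ be the closed ball of radius $\sigma$ about the origin, and put $A=16c_2\epsilon^2$. In any dimension,
\begin{equation}\label{eq:lip}
\text{a convex $g$ with $|g|\le A$ on $\mathbb B_{2\epsilon}$ is $32c_2\epsilon$-Lipschitz on $\mathbb B_\epsilon$.}
\end{equation}
Indeed, prolong a directed segment in $\mathbb B_\epsilon$ by length $\epsilon$. The difference quotient of $g$ over the segment is at most that over the prolongation, which is at most $2A/\epsilon$.

Let $\mathcal S$ be a maximal $\eta$-separated subset of the unit sphere, and set $\mathcal V=\epsilon\mathcal S\cup4\epsilon\mathcal S$. Comparing volumes gives $|\mathcal S|\le(1+2/\eta)^H\le(3/\eta)^H$. Every unit vector $\bm z$ is within $\eta$ of some $\bm z'\in\mathcal S$, and then $\bm z^\top\bm z'\ge1-\eta\ge1/2$. By the separating hyperplane theorem, the convex hull of $4\epsilon\mathcal S$ contains $\mathbb B_{2\epsilon}$. Hence $D\le A$ on $\mathbb B_{2\epsilon}$. Since $D(\bm v)\ge-D(-\bm v)$, in fact $|D|\le A$ there.

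By \eqref{eq:lip} and the lower bound on $\epsilon\mathcal S$, every $\bm v$ of norm $\epsilon$ satisfies
\[
D(\bm v)\ge c_1\epsilon^2-32c_2\epsilon\cdot\eta\epsilon=c_1\epsilon^2/2.
\]
As $D(\sigma\bm v)/\sigma$ is nondecreasing in $\sigma>0$, this proves (i).

It follows that the minimum defining $\phi$ is attained and that $D\ge-A$ everywhere. Thus $-A\le\phi(\bm w)\le D(0,\bm w)\le A$ for $\|\bm w\|\le2\epsilon$. Partial minimization preserves convexity, so \eqref{eq:lip} applied to $\phi$ proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}\label{sec:pf2}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:global}}]
Work on the event $\mathcal E$. By \eqref{eq:out}, the continuous function $Q$ is coercive, so it attains its minimum. Let $(\bm v_1,\dots,\bm v_n)$ be any global minimizer.

Replacing one $\bm v_i$ by $\bm0$ affects $n-1$ pairs and raises the penalty part of $Q$ by at most $(a+1)\lambda^2$. Hence $D_i(\bm v_i)\le(a+1)\lambda^2$, and \eqref{eq:out} gives
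\[
\max_i\|\bm v_i\|\le\max\Big\{\epsilon,\frac{2(a+1)\lambda^2}{c_1\epsilon}\Big\}=O(\lambda+\sqrt H\lambda^2)=o(\Delta).
\]
All penalties between different groups therefore take their largest possible value.

Now project every $\bm w_i$ onto $\mathbb B_\epsilon$ and minimize again over the $u_i$. No penalty between groups can increase. No penalty within a group increases either, because the projection does not increase distances. If $\|\bm w_i\|>\epsilon$, put $\sigma=\epsilon/\|\bm w_i\|$. Then $\phi_i(\bm0)\le0<\phi_i(\bm w_i)$ by \eqref{eq:out}, and convexity gives
\[
\phi_i(\sigma\bm w_i)\le\sigma\phi_i(\bm w_i)<\phi_i(\bm w_i)\le D_i(\bm v_i).
\]
So $Q$ would strictly decrease, which is impossible.

The minimizer therefore lies in $\mathcal U$. There \eqref{eq:exact} forces $Q=Q^{\rm o}$ and $S_k=0$ for all $k$, so it is an oracle estimator. Conversely, every oracle estimator attains the same value $Q^{\rm o}$.
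\end{proof}

\end{document}
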